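# The Weak\* Attouch Theorem in Duals of Separable Spaces without $l_1$ is Independent of ZFC

Claude

*Autonomous unpublished manuscript*

Zagrodny proved a weak\* form of Attouch's theorem for Mosco convergent convex functions which are uniformly bounded above on an open set. It holds in weakly compactly generated spaces and fails in $l_\infty=l_1^*$. We show that if the continuum hypothesis fails, or if a measurable cardinal exists, then it holds in the dual of a separable Banach space $Y$ exactly when $Y$ contains no copy of $l_1$. We also construct a separable space without $l_1$ in whose dual it fails whenever there is a coanalytic set of cardinality continuum with no perfect subset, as is the case under $V=L$. The validity of the theorem in this space is therefore independent of ZFC.

*Keywords:* Subdifferentials, Mosco convergence, Attouch's theorem, Rosenthal compacta, independence

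*2020 Mathematics Subject Classification:* 49J52, 46B26, 03E35

## 1. Introduction

In a reflexive space, Attouch's theorem [2] allows every subgradient of a Mosco limit to be approximated in norm by subgradients of the approximating functions. This is false in every nonreflexive space [3], which leads to the question of weak\* approximation.

Recall that proper lower semicontinuous convex functions $f_n$ on a Banach space $E$ Mosco converge to such a function $f$ when

**S1** $\liminf f_n(x_n)\ge f(x)$ if $x_n\to x$ weakly;

**S2** every $x\in E$ is the norm limit of some sequence with $f_n(x_n)\to f(x)$.

Let us say that $E$ has the *weak\* Attouch property* if the following holds. Whenever $f_n$ Mosco converge to $f$, the $f_n$ have a common upper bound on some nonempty open set, and $x^*\in\partial f(x)$, there are $x_n\in E$ and $x_n^*\in\partial f_n(x_n)$ with
$$x_n\to x,\qquad f_n(x_n)\to f(x),\qquad x_n^*\xrightarrow{weak^*}x^*.$$

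Zagrodny [20] proved that weakly compactly generated (WCG) spaces have this property and that $l_\infty$ does not. For his later work on the subject see [21, 22]. Fitzpatrick and Lewis [9] obtained the corresponding theorem for pointwise convergent support functions, also in WCG spaces. Related results on convergent selections are known for Corson compacta [8], and for decreasing sequences of bounded convex sets whose closures in the bidual have a weak\* metrizable intersection [6].

The failure in $l_\infty$ comes from the predual, as the following variant of Example 3.2 of [20] shows.

**Example 1.1.** Let $E=Y^*$, where $Y$ contains a sequence $(e_k)$ equivalent to the unit vector basis of $l_1$. The continuous convex functions $f_n(x):=\max_{k\le n}\langle x,e_k\rangle$ increase to $f(x):=\sup_k\langle x,e_k\rangle$, so they Mosco converge to $f$. They are uniformly bounded on the unit ball. A weak\* cluster point $z\in Y^{**}$ of $(e_k)$ belongs to $\partial f(0)\setminus Y$. All subgradients of $f_n$ lie in $\operatorname{conv}\{e_1,\dots,e_n\}$. Since $l_1$ is weakly sequentially complete, no sequence of them converges weak\* to $z$.

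For separable $Y$, the dual $Y^*$ is WCG only if it is separable. Thus the theorem of [20] and Example 1.1 leave undecided exactly the spaces $Y$ without $l_1$ which have a nonseparable dual, such as the tree spaces of James [11] and Hagler [10]. The Odell–Rosenthal theorem suggests that $l_1$ should be the only obstruction.

We prove that this is so if the continuum hypothesis (CH) fails, and also if there is a measurable cardinal (Theorem 3.1). No regularity of the functions with respect to the weak\* topology of $Y^*$ is assumed. We then construct a separable space without $l_1$ whose dual is a counterexample under $V=L$ (Theorem 3.2). Hence ZFC does not decide whether the theorem of [20] holds in this particular space.

The difficulty is that one subgradient must be chosen for *each* $n$, and the sequential description of weak\* closures does not provide this. In the positive result we find many selections which converge after a correction, and we average them so that the corrections disappear. In the counterexample such selections are indexed by a set which carries no nonatomic measure.

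## 2. Preliminaries

All Banach spaces are real, and $B_Y$ is the closed unit ball of $Y$. Subsets of $E^*$ carry the weak\* topology, and $\sigma_C(x):=\sup_{z\in C}\langle z,x\rangle$. The cardinality of the continuum is $\mathfrak c$. A *tree* is a set of finite sequences closed under taking initial segments; its *branches* are always infinite.

We write $y^*\in\partial_\epsilon f(u)$ if $f(u)$ is finite and $\langle y^*,b-u\rangle\le f(b)-f(u)+\epsilon$ for all $b$. We use the Brøndsted–Rockafellar theorem in the following form, see [17].

**Theorem 2.1.** *If $f$ is proper, lower semicontinuous and convex, and $y^*\in\partial_\epsilon f(u)$, then there are $x$ and $x^*\in\partial f(x)$ with $\|x-u\|\le\sqrt\epsilon$ and $\|x^*-y^*\|\le\sqrt\epsilon$.*

A *Rosenthal compactum* is a pointwise compact set of functions of the first Baire class on a Polish space. Let $Y$ be separable and contain no copy of $l_1$. By the Odell–Rosenthal theorem [16], every element of $Y^{**}$ is the weak\* limit of a sequence in $Y$. It is therefore of the first Baire class on the compact metrizable space $(B_{Y^*},w^*)$. Consequently, closed subsets of $(rB_{Y^{**}})^{\mathbb N}$ and of $B_{Y^{**}}\times[0,1]$ are Rosenthal compacta.

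**Theorem 2.2.** *Let $K$ be a Rosenthal compactum.*

(a) *Every point in the closure of a set $A\subset K$ is the limit of a sequence in $A$.*

(b) *The $G_\delta$ points of $K$ are dense in $K$.*

(c) *If $K$ is separable and $\{z\}$ is the intersection of fewer than $\mathfrak c$ open sets, then $z$ has a countable base of neighbourhoods.*

Part (a) is due to Bourgain, Fremlin and Talagrand [5], and (b) to Bourgain [4]. Part (c) follows at once from a theorem of Todorčević [19], see also [1]: a non-$G_\delta$ point of a separable Rosenthal compactum is the point at infinity of a copy of the one-point compactification of a discrete set of cardinality $\mathfrak c$.

A set is *weakly precompact* if each sequence in it has a weakly Cauchy subsequence.

**Theorem 2.3.** *Let $W$ be a bounded, symmetric, weakly precompact subset of a separable Banach space $Z$. There are a separable Banach space $Y$ without a copy of $l_1$ and an operator $J:Y\to Z$ such that $J^{**}$ is injective and $W\subset J(B_Y)$.*

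This is a known consequence of the Davis–Figiel–Johnson–Pełczyński construction [7]. That construction gives a separable $Y$ with $J^{**}$ injective and $W\subset J(B_Y)\subset 2^n\operatorname{conv}W+2^{-n}B_Z$ for all $n$. The set $\operatorname{conv}W$ is weakly precompact by a theorem of Stegall, see the addendum to [18]. A diagonal argument shows that $J(B_Y)$ is weakly precompact. So is $B_Y$, because $J^{**}$ is a weak\* homeomorphism on $B_{Y^{**}}$.

We also need two facts on coanalytic sets. For (a) see Section 36 of [13]. Part (b) is Martin's theorem [14], in its version for a general set of moves, see [15].

**Theorem 2.4.** (a) *Let $\Lambda$ be countable and $A\subset\Lambda^{\mathbb N}$ coanalytic. There is a tree on $\Lambda\times\omega_1$ whose set of branches projects onto $A$.*

(b) *Suppose that a measurable cardinal exists. Consider an infinite two-player game of perfect information with moves in a discrete set of cardinality at most $\mathfrak c$. If the winning set of one player is the preimage of a coanalytic subset of a Polish space under a continuous map, then one of the players has a winning strategy.*

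The counterexample uses the hypothesis

$(*)$ *there is a coanalytic set $G\subset\{0,1\}^{\mathbb N}$ of cardinality $\mathfrak c$ with no nonempty perfect subset.*

An uncountable coanalytic set with no perfect subset exists if and only if $\omega_1^{L[r]}=\omega_1$ for some real $r$, see Chapter 25 of [12]. In particular, $V=L$ implies $(*)$.

## 3. Results

We begin with the positive result. Its condition (ii) is a set-valued form of the Odell–Rosenthal theorem.

**Theorem 3.1.** *Assume that CH fails or that there is a measurable cardinal. For a separable Banach space $Y$ and $E=Y^*$ the following are equivalent:*

(i) *$Y$ contains no isomorphic copy of $l_1$;*

(ii) *if $C_n,C\subset E^*$ are nonempty, convex and weak\* compact, and $\sigma_{C_n}\to\sigma_C$ pointwise on $E$, then every point of $C$ is the weak\* limit of a sequence $c_n\in C_n$;*

(iii) *$E$ has the weak\* Attouch property.*

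**Proof.** By Example 1.1, each of (ii) and (iii) implies (i). Assume (i). We prove (ii) in Steps 1–5 and (iii) in Step 6.

The sets in (ii) are uniformly bounded by the Banach–Steinhaus theorem. After a translation and a dilation, they lie in $B:=B_{Y^{**}}$ and the point to be approximated is $0\in C$. Put
$$P:=(B_{Y^*},w^*),\qquad \Pi:=\prod_nC_n .$$
Call $a\in C$ *accessible* if it is the weak\* limit of some $c=(c_n)\in\Pi$. We must show that $0$ is accessible. Convergence of the support functions gives
$$\bigcap_m\operatorname{cl}\bigcup_{n\ge m}C_n\subset C.\tag{1}$$

*Step 1. If $\Gamma\subset P$ and $|\Gamma|<\mathfrak c$, then some accessible point vanishes on $\Gamma$.*

First, every $G_\delta$ point $a$ of $C$ is accessible. Indeed, $a$ is determined within $C$ by its values on a countable set $\Gamma_0\subset P$. For finite $F\subset\Gamma_0$, the images of $C_n$ in $\mathbb R^F$ converge to the image of $C$ in the Hausdorff metric, since their support functions converge. A diagonal choice gives $c\in\Pi$ converging to $a$ on $\Gamma_0$. By (1), $a$ is its only cluster point.

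Now let $a$ be a $G_\delta$ point of the nonempty compact space $\{z\in C: z|_\Gamma=0\}$. Then $\{a\}$ is an intersection of fewer than $\mathfrak c$ open subsets of $C$. By Theorem 2.2(a),(b), $a$ is the limit of a sequence of $G_\delta$ points $a^k$ of $C$. Choose $c^k\in\Pi$ converging to $a^k$, and put
$$K:=\operatorname{cl}\{(c_n^k,1/n):k,n\in\mathbb N\}\subset B\times[0,1].$$
This is a separable Rosenthal compactum containing all $(a^k,0)$ and $(a,0)$. By (1), its $G_\delta$ subset $K\cap(B\times\{0\})$ lies in $C\times\{0\}$. Hence Theorem 2.2(c) gives a decreasing base $(V_m)$ of open neighbourhoods of $(a,0)$ in $K$.

Each $V_m$ contains some $(a^{k(m)},0)$. It therefore contains $(c_n^{k(m)},1/n)$ for all $n\ge N_m$, where we may take $N_1<N_2<\dots$. The points $c_n:=c_n^{k(m)}$, $N_m\le n<N_{m+1}$, converge to $a$.

*Step 2. Selections which converge after a correction.*

By Goldstine's theorem and separability, there is a countable set $Q\subset(3B_Y)^{\mathbb N}$ dense in $(3B)^{\mathbb N}$. Call a sequence $(d^j,y^j)_{j\ge1}$ in $\Pi\times Q$ *admissible* if $d^j\to d$ in $\Pi$, $y^j\to u$ in $(3B)^{\mathbb N}$, and
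$$d_n+u_n\xrightarrow{weak^*}0\qquad(n\to\infty).$$
We call $u$ the *correction* of the sequence. It *vanishes on* $\Gamma\subset P$ if every $u_n$ does.

Call $H\subset\Pi$ *$\Gamma$-dense* if it is dense for the topology generated by the functions $c\mapsto\langle c_n,x\rangle$, $n\in\mathbb N$, $x\in\Gamma$. There is always such a set of cardinality at most $|\Gamma|+\aleph_0$. We claim:

**(A)** *If $|\Gamma|<\mathfrak c$ and $H$ is $\Gamma$-dense, then some admissible sequence in $H\times Q$ has a correction vanishing on $\Gamma$.*

By Step 1, take $c\in\Pi$ converging to a point $a$ with $a|_\Gamma=0$. By compactness there is $d\in\operatorname{cl}H$ such that all $c_n-d_n$ vanish on $\Gamma$. Put $u_n:=c_n-d_n-a\in3B$. Then $u$ vanishes on $\Gamma$ and $d_n+u_n\to0$. Theorem 2.2(a) supplies sequences in $H$ and $Q$ converging to $d$ and $u$, which proves (A).

*Step 3. Averaging.*

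Let $T$ be a nonempty tree in which every node $t\neq\emptyset$ has a label $(d^t,y^t)\in\Pi\times Q$. Suppose that

**(T1)** the labels along each branch form an admissible sequence;

**(T2)** for each $t\in T$ and each finite $F\subset P$, some branch through $t$ has a correction vanishing on $F$.

We show that $0$ is then accessible. Define $g_t\in C(P)$ by
$$g_t(x):=\sum_n2^{-n}|\langle x,y_n^t\rangle|.$$
Fix $t\in T$. By (T2), $0$ is in the closure of the set of all $y^r$ with $r$ a proper extension of $t$. By Theorem 2.2(a), $y^{r_k}\to0$ for some such extensions $r_k$. The bounded sequence $(g_{r_k})$ tends to zero pointwise, hence weakly in $C(P)$. Mazur's theorem gives a finitely supported probability $\lambda_t$ on the proper extensions of $t$ with
$$\sum_r\lambda_t(r)g_r(x)\le2^{-|t|}\qquad\text{for all }x\in P.\tag{2}$$

Consider the Markov chain $t_0=\emptyset,t_1,t_2,\dots$ with transition probabilities $\lambda_t$. It determines a random branch, and by (T1) random limits $d=\lim_m d^{t_m}$ and $u=\lim_m y^{t_m}$. For each $x\in E$, the quantities $\langle d_n,x\rangle$ and $\langle u_n,x\rangle$ are bounded random variables.

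For $x\in P$, (2) gives $\mathbb E\,g_{t_{m+1}}(x)\le2^{-m}$. Letting $m\to\infty$, we obtain $\langle u_n,x\rangle=0$ almost surely for all $n$. Define $c_n\in E^*$ by $\langle c_n,x\rangle:=\mathbb E\langle d_n,x\rangle$. Since $c_n\le\sigma_{C_n}$, we have $c_n\in C_n$. By dominated convergence,
$$\langle c_n,x\rangle=\mathbb E\langle d_n+u_n,x\rangle\longrightarrow0\qquad(x\in P).$$

*Step 4. The case $\omega_1<\mathfrak c$.*

Suppose that $0$ is not accessible. Let $D\subset\Pi$ be countable. Admissibility of a sequence in the countable discrete set $D\times Q$ means that, for every $x\in P$, certain numerical limits exist and one of them is zero. This condition is Borel jointly in the sequence and in $x$, since elements of $Y^{**}$ are Borel on $P$. So the admissible sequences form a coanalytic set. Let $T$ be the tree given for it by Theorem 2.4(a), each node being labelled by the $D\times Q$ coordinate of its last term. Then $|T|\le\omega_1$ and (T1) holds.

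Let $T'$ consist of those $t\in T$ such that, for every $\Gamma\subset P$ with $|\Gamma|\le\omega_1$, some branch through $t$ has a correction vanishing on $\Gamma$. For each $t\in T\setminus T'$ choose a set $\Gamma_t$ for which this fails. Let $\Gamma(D)$ be the union of these sets, so that $|\Gamma(D)|\le\omega_1$.

Every branch whose correction vanishes on $\Gamma(D)$ lies in $T'$. Using the sets $F\cup\Gamma(D)$, we see that the tree $T'$ satisfies (T2). By Step 3 it must be empty. Thus
$$\text{no admissible sequence in }D\times Q\text{ has a correction vanishing on }\Gamma(D).\tag{3}$$

We construct increasing families $\Gamma_\xi\subset P$ and $H_\xi\subset\Pi$, $\xi<\omega_1$, of sets of cardinality at most $\omega_1$. Start with $\Gamma_0=\emptyset$. Given $\Gamma_\xi$, choose a $\Gamma_\xi$-dense set $H_\xi$ containing the earlier ones. Write it as an increasing union of countable sets $D_{\xi,\alpha}$, $\alpha<\omega_1$, and put
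$$\Gamma_{\xi+1}:=\Gamma_\xi\cup\bigcup_{\alpha<\omega_1}\Gamma(D_{\xi,\alpha}).$$
At a limit ordinal let $\Gamma_\xi$ be the union of its predecessors.

The set $\Gamma:=\bigcup\Gamma_\xi$ has cardinality less than $\mathfrak c$, and $H:=\bigcup H_\xi$ is $\Gamma$-dense. The sequence given by (A) lies in some $D_{\xi,\alpha}\times Q$, contrary to (3).

*Step 5. The case of a measurable cardinal.*

Consider the following game. In round $j$, player I chooses $x_j\in P$ and player II answers with $(d^j,y^j)\in\Pi\times Q$. Player II wins if her sequence is admissible and its correction vanishes on $\{x_1,x_2,\dots\}$.

Code each element of $\Pi$ by a sequence in $Q$ converging to it. This shows that there are at most $\mathfrak c$ moves, and it maps the space of plays continuously into the Polish space $(P\times Q^{\mathbb N}\times Q)^{\mathbb N}$. Computed as an upper limit, $\langle d_n,x\rangle$ is a Borel function of $x$ and the code of $d$. As in Step 4, the winning condition for II is coanalytic in the codes. By Theorem 2.4(b), the game is determined.

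Fix a strategy for I. Construct increasing sequences of countable sets $\Gamma_k$ and $H_k$ so that $H_k$ is $\Gamma_k$-dense, and $\Gamma_{k+1}$ contains the answers of the strategy to all finite sequences from $H_k\times Q$, including the empty one. Apply (A) to $\bigcup\Gamma_k$ and $\bigcup H_k$. By playing the resulting sequence, II defeats the strategy.

Hence II has a winning strategy. The finite sequences of rounds consistent with it form a tree, labelled by her last moves. This tree satisfies (T1). It satisfies (T2) because I may next play the points of $F$. By Step 3, $0$ is accessible, and (ii) is proved.

*Step 6. Subgradients.*

Let $f_n$ Mosco converge to $f$, let $f_n\le M$ on a ball with centre $a$, and let $x^*\in\partial f(x)$. By S1, $f\le M$ on the same ball. The closed convex sets
$$A_n:=\operatorname{epi}f_n-(a,M+1),\qquad A:=\operatorname{epi}f-(a,M+1)$$
contain a common neighbourhood of zero in $E\times\mathbb R$. Their Minkowski functionals $p_n,p$ therefore have a common Lipschitz constant.

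By S2, each $e\in A$ is a norm limit of points of $A_n$, so $\limsup p_n(e)\le1$. By S1, a point lying in infinitely many $A_n$ lies in $A$. By homogeneity, these two facts give $p_n\to p$ pointwise. The functions $p_n,p$ are the support functions of the polars of $A_n,A$, which are weak\* compact.

Put $\kappa:=\langle x^*,x-a\rangle-f(x)+M+1$. The subgradient inequality shows that $\kappa\ge1$ and that $(x^*,-1)/\kappa$ is in the polar of $A$. The space $Y\times\mathbb R$ satisfies (i), hence (ii). So there are $(\eta_n,-\theta_n)$ in the polar of $A_n$ converging weak\* to $(x^*,-1)/\kappa$. For large $n$ we have $\theta_n>0$. The functionals $y_n^*:=\eta_n/\theta_n$ are bounded, converge weak\* to $x^*$, and satisfy
$$\langle y_n^*,b-a\rangle-f_n(b)+M+1\le1/\theta_n\qquad(b\in E).\tag{4}$$

By S2, choose $b_n\to x$ with $f_n(b_n)\to f(x)$. For $b=b_n$, both sides of (4) tend to $\kappa$. Thus $y_n^*\in\partial_{\epsilon_n}f_n(b_n)$ with $\epsilon_n\to0$. Theorem 2.1 gives $x_n^*\in\partial f_n(x_n)$ with $\|x_n-b_n\|\to0$ and $\|x_n^*-y_n^*\|\to0$. Finally,
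$$\langle y_n^*,x_n-b_n\rangle-\epsilon_n\le f_n(x_n)-f_n(b_n)\le\langle x_n^*,x_n-b_n\rangle,$$
so $f_n(x_n)\to f(x)$. For the finitely many remaining indices take any points of the graphs of $\partial f_n$. $\square$

If $(f_n)$ is nondecreasing, the polars in Step 6 increase, and Theorem 2.2(a) alone provides the selection. A counterexample without $l_1$ therefore cannot be nondecreasing, as Example 1.1 and the examples in [20] are.

**Theorem 3.2.** *There is a separable Banach space $Y$ containing no copy of $l_1$, constructed in ZFC, with the following property. If $(*)$ holds, then there are sublinear $2$-Lipschitz functions $f_n,f$ on $E=Y^*$ such that:*

(i) *$f_n$ Mosco converge to $f$, and $0\in\partial f(0)$;*

(ii) *no sequence $x_n^*\in\partial f_n(x_n)$ converges weak\* to $0$, whatever the points $x_n\in E$.*

**Proof.** Put $\Delta:=\{0,1\}^{\mathbb N}$. A *word* is a finite sequence of zeros and ones. We write $s\subset p$ if $s$ is an initial segment of $p$, and $p|m$ for the initial segment of length $m$. Juxtaposition denotes concatenation, and $[s]:=\{p\in\Delta:s\subset p\}$.

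*Step 1. The space.*

For a map $h$ defined on $\Delta$, let $N(h)$ be the tree of words $s$ such that $h$ is not constant on $[s]$. The *width* of $h$ is the supremum over $m$ of the number of words of length $m$ in $N(h)$. Let $\mathcal W$ be the set of all $h:\Delta^2\to[-4,4]$ such that the map $p\mapsto h(p,\cdot)$, and each of the functions $h(p,\cdot)$, has width at most $4$. Put $W:=\mathcal W\cap C(\Delta^2)$.

If $R$ is a sequentially compact Hausdorff space, then so is the space of maps $\Delta\to R$ of width at most $4$, with the pointwise topology. Indeed, given such maps $h_k$, pass to a subsequence along which each word is either eventually in $N(h_k)$ or eventually outside it. The limit tree has at most four branches. Along a further subsequence, $h_k$ converges at these branches and at all points $s00\dots$. Any other $p$ has an initial segment $s$ outside the limit tree, and then $h_k(p)=h_k(s00\dots)$ for large $k$. So the subsequence converges everywhere, and the bound on the width passes to the limit.

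Applying this twice shows that $\mathcal W$ is pointwise sequentially compact. By dominated convergence, $W$ is weakly precompact in $C(\Delta^2)$.

Moreover, $W$ is pointwise dense in $\mathcal W$. Given a finite $F\subset\Delta$, choose $m$ so large that the cylinders of length $m$ separate $F$. Let $\rho$ collapse each of these cylinders to one of its points, keeping $F$ fixed. For $h\in\mathcal W$, the function $h(\rho(p),\rho(v))$ belongs to $W$ and agrees with $h$ on $F^2$.

Let $Y$ and $J:Y\to C(\Delta^2)$ be given by Theorem 2.3. For $z\in Y^{**}$ and $q\in\Delta^2$ put $z(q):=\langle z,J^*\delta_q\rangle$. This function determines $z$. Indeed, $z$ is the weak\* limit of a sequence $y_k\in Y$. If the function is zero, then $Jy_k\to0$ weakly, so $J^{**}z=0$ and $z=0$.

We therefore regard $E^*=Y^{**}$ as a space of functions on $\Delta^2$. On bounded sets its weak\* topology is the pointwise topology. By compactness,
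$$\mathcal W\subset B_{E^*}.\tag{5}$$
In particular, the indicator $1_q$ of any point $q\in\Delta^2$ belongs to $B_{E^*}$.

*Step 2. A family of clopen sets.*

Let $G$ be as in $(*)$. Its complement is analytic, so there is a continuous surjection $\pi:\mathbb N_0^{\mathbb N}\to\Delta\setminus G$, where $\mathbb N_0=\{0,1,\dots\}$. For a finite sequence $t=(t_1,\dots,t_m)$ in $\mathbb N_0$, possibly empty, put
$$\hat t:=0^{t_1}1\dots0^{t_m}1,\qquad M_t:=\{\alpha\in\mathbb N_0^{\mathbb N}:\alpha_i\le t_i\text{ for }i\le m\}.$$
We attach a clopen set $S_u\subset\Delta$ to every word $u$. Let $S_{0s}:=[s]$. Let $S_{1\hat t}$ be the union of the cylinders of length $m$ which meet $\pi(M_t)$. For all other words let $S_u:=\emptyset$. These sets have two properties.

**(P1)** *If $d\in G$, $v\in\Delta$ and $v\ne0d$, then $d\in S_u$ for only finitely many $u\subset v$.*

This is clear if $v$ begins with $0$. Otherwise, if the assertion fails, then $v=10^{t_1}10^{t_2}1\dots$, and for infinitely many $m$ there is $\alpha^m\in M_{(t_1,\dots,t_m)}$ with $\pi(\alpha^m)|m=d|m$. A subsequence of $(\alpha^m)$ converges to some $\alpha$. Then $d=\pi(\alpha)\notin G$, a contradiction.

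**(P2)** *For every Borel probability $\mu$ on $\Delta$ there are $v\in\Delta$ and $k\in\mathbb N$ such that $\mu(S_u)>1/k$ for infinitely many $u\subset v$.*

If $\mu$ has an atom $d$, take $v=0d$. Otherwise $\mu(G)=0$, since $G$ is $\mu$-measurable and its compact subsets are countable. So $\pi(M_\emptyset)$ has measure one. The analytic sets $\pi(M_{(t_1,\dots,t_m,l)})$ increase to $\pi(M_{(t_1,\dots,t_m)})$ as $l\to\infty$. We can thus choose $t_1,t_2,\dots$ so that every $\pi(M_{(t_1,\dots,t_m)})$ has measure greater than $1/2$. Take $v=10^{t_1}10^{t_2}1\dots$.

*Step 3. The functions.*

Enumerate without repetition the pairs $(u,k)$, with $u$ a word and $1\le k\le|u|$, as $(u_i,k_i)$, $i\ge1$. Enumerate without repetition the finite sequences in $\mathbb N_0$ as $t^n$, $n\ge1$, and put $s_n:=\widehat{t^n}$. Then $|u_i|\to\infty$ and $|s_n|\to\infty$. Define
$$I_n:=\{i\in\{1,\dots,n\}: i\text{ does not occur in }t^n\},\qquad R_{n,i}:=[s_n0^i1]\times[u_i]\quad(i\in I_n).$$
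For fixed $n$ the cylinders $[s_n0^i1]$ are pairwise disjoint. Also,
$$\text{for given }p\in\Delta\text{ and }i\ge1,\text{ at most one }n\text{ satisfies }i\in I_n\text{ and }p\in[s_n0^i1].\tag{6}$$
Indeed, when $p$ is cut into blocks $0^l1$, the word $s_n$ must be the part preceding the first block equal to $0^i1$.

For $d\in G$, let $w_n^d$ be the indicator of the set
$$\bigcup\{R_{n,i}:i\in I_n,\ d\in S_{u_i}\}\setminus(\Delta\times\{0d\}).$$
The map $p\mapsto w_n^d(p,\cdot)$ vanishes off $[s_n]$, and it can be nonconstant on $[s]$ only if $s\subset s_n0^n$. Its nonzero values have the form $1_{[u_i]\setminus\{0d\}}$ and so have width at most $2$. Hence $w_n^d\in\mathcal W$. By (P1) and (6),
$$w_n^d\xrightarrow{weak^*}0\qquad(d\in G).\tag{7}$$

Since $|G|=\mathfrak c$, there is an injection $\varphi:\Delta^2\to G$. Put
$$f_n(x):=\sup_{q\in\Delta^2}\langle1_q+w_n^{\varphi(q)},x\rangle,\qquad f(x):=\sup_{q\in\Delta^2}\langle1_q,x\rangle.$$
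By (5), these functions are sublinear and $2$-Lipschitz. For distinct points $q_k$ we have $1_{q_k}\to0$ weak\*. Thus $f\ge0$, that is, $0\in\partial f(0)$.

*Step 4. If $d\in G$ and $x_n\to0$ weakly in $E$, then $\langle w_n^d,x_n\rangle\to0$.*

We use a thinning argument in the spirit of Hagler [10]. Let $h_k$ be maps from $\Delta$ to a vector space, and let $a_k\subset\gamma_k$ be words with $|a_k|\to\infty$. Suppose that $h_k$ vanishes off $[a_k]$ and that $N(h_k)$ consists of initial segments of $\gamma_k$. By compactness, after passing to a subsequence there is $\beta\in\Delta$ with
$$\beta|(|\gamma_k|+1)\subset a_l\qquad\text{whenever }k<l.$$
This subsequence, and every further one, has the following properties:

(a) $\bigcup_kN(h_k)$ has at most two words of each length;

(b) for $p\ne\beta$, the sequence $(h_k(p))$ has the form $h_1(\beta),\dots,h_{l-1}(\beta),h_l(p),0,0,\dots$ for some $l$.

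For (a), the only possible words of length $m$ are $\beta|m$ and $\gamma_l|m$, where $l$ is least with $|\gamma_l|\ge m$. For (b), take the least $l$ such that $p$ and $\beta$ differ within the first $|\gamma_l|+1$ places. Then use the fact that each $h_k$ is constant on cylinders of length $|\gamma_k|+1$.

Take any subsequence of $(w_n^d)$ and thin it in this way, with $h_k(p)=w_{n_k}^d(p,\cdot)$. Each $b_k:=h_k(\beta)$ is either zero or of the form $1_{[u_{i_k}]\setminus\{0d\}}$, and by (6) the indices $i_k$ which occur are distinct. We may assume that the $b_k$ are all zero or all of the second form. In the latter case, apply the thinning again to the functions $1_{[u_{i_k}]}$, obtaining a point $\beta'$. Arrange also that their values at $\beta'$ are all equal.

By (b), for every $v$ the zero-one sequence $(b_k(v))$ changes its value at most twice. By (b) again, $(w_{n_k}^d(p,v))_k$ changes its value at most four times. Hence every sum
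$$g=\sum_{k=1}^m\pm\,(w_{n_k}^d-w_{n_{k+1}}^d)$$
satisfies $|g|\le4$.

By (a), the map $p\mapsto g(p,\cdot)$ has width at most $2$. Each $g(p,\cdot)$ is a linear combination of the $b_k$ and at most one further function $1_{[u]\setminus\{0d\}}$. Its width is at most $4$: at each length, at most two words come from the functions $1_{[u_{i_k}]}$, one from $u$, and one from $0d$. Thus $g\in\mathcal W$.

By (5), the formula $Lx:=(\langle w_{n_k}^d-w_{n_{k+1}}^d,x\rangle)_k$ defines a bounded operator $L:E\to l_1$. By (7) and telescoping, $|\langle w_{n_k}^d,x\rangle|\le\|Lx\|_1$. The Schur property of $l_1$ now gives $\langle w_{n_k}^d,x_{n_k}\rangle\to0$. Since the initial subsequence was arbitrary, the claim follows.

*Step 5. Mosco convergence.*

Let $x_n\to x$ weakly. By (7) and Step 4, for each $q$ we have
$$f_n(x_n)\ge\langle1_q+w_n^{\varphi(q)},x_n\rangle\longrightarrow\langle1_q,x\rangle.$$
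This proves S1. For S2 it remains to show that $\limsup f_n(x)\le f(x)$.

Observe that two distinct points lie together in only finitely many of the sets $\bigcup_{i\in I_n}R_{n,i}$. Indeed, suppose that $(p,v)$ and $(p',v')$ lie together in infinitely many. Since $|s_n|\to\infty$, we get $p=p'$. For each such $n$ both points then lie in the same $R_{n,i}$, and by (6) these indices $i$ are distinct. Since $|u_i|\to\infty$, we get $v=v'$.

Suppose that $\langle1_{q_k}+w_{n_k}^{\varphi(q_k)},x\rangle\ge f(x)+\epsilon$ for some $\epsilon>0$ and $n_1<n_2<\dots$. By (7), no point occurs infinitely often among the $q_k$, so $1_{q_k}\to0$. By the observation, any cluster point $z$ of $(w_{n_k}^{\varphi(q_k)})$ is the indicator of a set with at most one point. Hence $\langle z,x\rangle\le f(x)$, a contradiction. This proves (i).

*Step 6. No sequence of subgradients tends to zero.*

All subgradients of $f_n$ belong to
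$$C_n:=\operatorname{cl}\operatorname{conv}\{1_q+w_n^{\varphi(q)}:q\in\Delta^2\}.$$
Choose $\psi:\Delta\to\Delta^2$ with $\psi(0\varphi(q))=q$ for all $q$. We claim that for every $z\in C_n$ there is a Borel probability $\mu$ on $\Delta$ such that
$$z(p,v)+z(\psi(v))\ge\mu(S_{u_i})\qquad\text{for all }i\in I_n,\ (p,v)\in R_{n,i}.\tag{8}$$
For a finite convex combination $z=\sum\lambda_q(1_q+w_n^{\varphi(q)})$, take $\mu=\sum\lambda_q\delta_{\varphi(q)}$. Then
$$z(p,v)\ge\mu(S_{u_i})-\lambda_{\psi(v)},\qquad z(\psi(v))\ge\lambda_{\psi(v)}.$$
The general case follows by weak\* compactness of the set of probabilities, because the sets $S_u$ are clopen.

Let $z_n\in C_n$ be arbitrary, and let $\mu_n$ be corresponding measures. Define integers $i_1,i_2,\dots$ recursively. Given $i_1,\dots,i_{j-1}$, let $n_j$ be the index with $t^{n_j}=(i_1,\dots,i_{j-1})$. Let $i_j$ be the least $i\in I_{n_j}$ such that
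$$\mu_{n_j}(S_{u_i})>1/k_i,\tag{9}$$
and let $i_j:=0$ if there is none. Then $n_j\to\infty$, and the nonzero terms $i_j$ are distinct. Put $p:=0^{i_1}10^{i_2}1\dots$.

Let $\mu$ be a weak\* cluster point of $(\mu_{n_j})$, and take $v$ and $k$ from (P2). There are infinitely many $i$ with
$$u_i\subset v,\qquad k_i=k,\qquad\mu(S_{u_i})>1/k.$$
Each of them occurs among the $i_j$. Otherwise, for infinitely many $j$, it would belong to $I_{n_j}$ and satisfy (9). This would force $1\le i_j<i$ for infinitely many $j$, which is impossible.

If such an $i$ equals $i_j$, then $(p,v)\in R_{n_j,i}$, and (8) and (9) give
$$z_{n_j}(p,v)+z_{n_j}(\psi(v))>1/k.$$
This happens for infinitely many $j$, so $(z_n)$ does not converge weak\* to zero. This proves (ii). $\square$

**Corollary 3.3.** *Let $Y$ be the space constructed in Theorem 3.2. If ZFC is consistent, then neither of the following statements can be proved or refuted in ZFC:*

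(a) *$Y^*$ has the weak\* Attouch property;*

(b) *the dual of a separable Banach space has the weak\* Attouch property if and only if that space contains no copy of $l_1$.*

*Moreover, either statement together with CH implies that $\omega_1$ is inaccessible in $L$.*

**Proof.** Both statements are true when CH fails, by Theorem 3.1. Both are false under $V=L$, by Theorem 3.2. Each of these two assumptions is consistent relative to ZFC.

If CH and one of the statements hold, then $(*)$ fails, so every uncountable coanalytic set has a perfect subset. Hence $\omega_1^{L[r]}$ is countable for every real $r$, which makes $\omega_1$ inaccessible in $L$, see [12]. $\square$

Under CH, therefore, the conclusion of Theorem 3.1 has large cardinal strength. We have not determined its exact strength, which lies between an inaccessible and a measurable cardinal.

## References

[1] S. A. Argyros, P. Dodos, V. Kanellopoulos: A classification of separable Rosenthal compacta and its applications, Dissertationes Math. 449 (2008).

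[2] H. Attouch: Variational Convergence for Functions and Operators, Pitman, Boston (1984).

[3] H. Attouch, G. Beer: On the convergence of subdifferentials of convex functions, Arch. Math. 60 (1993) 389–400.

[4] J. Bourgain: Some remarks on compact sets of first Baire class, Bull. Soc. Math. Belg. 30 (1978) 3–10.

[5] J. Bourgain, D. H. Fremlin, M. Talagrand: Pointwise compact sets of Baire-measurable functions, Amer. J. Math. 100 (1978) 845–886.

[6] J. M. F. Castillo, M. González, P. L. Papini: On nested sequences of convex sets in a Banach space, arXiv:1406.6725.

[7] W. J. Davis, T. Figiel, W. B. Johnson, A. Pełczyński: Factoring weakly compact operators, J. Funct. Anal. 17 (1974) 311–327.

[8] Z. Feng, G. Gruenhage, R. Shen: Continuous selections of lower semicontinuous set-valued mappings, arXiv:1904.01085.

[9] S. Fitzpatrick, A. S. Lewis: Weak-star convergence of convex sets, J. Convex Analysis 13 (2006) 711–719.

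[10] J. Hagler: A counterexample to several questions about Banach spaces, Studia Math. 60 (1977) 289–308.

[11] R. C. James: A separable somewhat reflexive Banach space with nonseparable dual, Bull. Amer. Math. Soc. 80 (1974) 738–743.

[12] T. Jech: Set Theory, Third edition, Springer, Berlin (2003).

[13] A. S. Kechris: Classical Descriptive Set Theory, Springer, New York (1995).

[14] D. A. Martin: Measurable cardinals and analytic games, Fund. Math. 66 (1970) 287–291.

[15] I. Neeman: Determinacy in $L(\mathbb R)$, in: Handbook of Set Theory, Springer, Dordrecht (2010) 1877–1950.

[16] E. Odell, H. P. Rosenthal: A double-dual characterization of separable Banach spaces containing $l^1$, Israel J. Math. 20 (1975) 375–384.

[17] R. R. Phelps: Convex Functions, Monotone Operators and Differentiability, Second edition, Springer, Berlin (1993).

[18] H. P. Rosenthal: Point-wise compact subsets of the first Baire class, Amer. J. Math. 99 (1977) 362–378.

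[19] S. Todorčević: Compact subsets of the first Baire class, J. Amer. Math. Soc. 12 (1999) 1179–1212.

[20] D. Zagrodny: On the weak\* convergence of subdifferentials of convex functions, J. Convex Analysis 12 (2005) 213–219.

[21] D. Zagrodny: Convergences of subgradients of sequences of convex functions, Nonlinear Anal. 84 (2013) 84–90.

[22] D. Zagrodny: On the weak\* convergence of Gâteaux derivatives of upper envelopes, J. Convex Analysis 33 (2026) 1095–1104.
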